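\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Pw}{\hat{P}^{\mathbf{w}}}
\newcommand{\ipm}{\mathrm{IPM}_{\mathcal{F}}}
\newcommand{\mmd}{\mathrm{MMD}_{\mathcal{K}}}
\newcommand{\wass}{\mathcal{W}_1}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\rad}{\mathfrak{R}_n}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of the Consistency of\\ Balancing Weights for General Treatments}
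\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martinet's \emph{Covariate Balance via Discrepancy Minimization} (CBDM) estimates a dose-response curve by weighted least squares, with weights that minimize a regularized discrepancy. Its main guarantee is a double consistency theorem: the excess risk tends to zero almost surely if either the outcome model or the implicit density-ratio model is correct. We give a short proof of this theorem that needs neither a dual program nor a finite-sample bound for the weighted regression. A finite net reduces the problem to one regression function at a time. The density-ratio case then follows from a comparison with one explicit weight vector that has exactly the same discrepancy as the optimal one. The argument removes the strong convexity and smoothness hypotheses of the original statement. It also shows that the Wasserstein distance and universal kernels require no model assumption.
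\end{abstract}

\section{PRELIMINARIES}

Balancing weights correct for confounding by making an observational sample resemble a randomized one on a chosen class of functions. Although they fit no model explicitly, they can be consistent for two different reasons: the class may describe the outcome, or it may describe the treatment assignment. Zhao and Percival \cite{zhao} proved this for entropy balancing with a binary treatment. Martinet \cite[Theorem 3]{martinet} proved it for arbitrary treatment types, with penalized imbalance, clipped weights and a final regression step. The learning bound and the duality theorem of \cite{martinet} lead up to this result, which is our subject.

The usual way to exploit a correct assignment model is to study the solution of a dual program. This is the route of \cite{zhao}, of \cite{wang} for approximate balance, and of \cite{hirshberg} for quadratic penalties and infinite-dimensional classes. Later work on continuous treatments, such as \cite{huling,sengupta}, concerns other weights and estimators, and the only proof of Martinet's theorem known to us is the original one. For the outcome model, it establishes a learning bound through a Bernstein inequality for martingales. For the assignment model, it applies Fenchel--Rockafellar duality, identifies the optimum of the population dual, proves that the empirical dual is locally strongly convex with high probability, and deduces that the dual solutions converge. A second learning bound completes the argument.

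\paragraph{Contributions.} We replace these steps with two observations. First, the regression class has finite nets, and clipped weights can magnify an approximation error only by a constant. It therefore suffices to prove a law of large numbers for each \emph{fixed} loss function, which turns the outcome-model case into a density argument. Second, under a correct assignment model, a small linear correction of the true density ratio reproduces the moments of the optimal weights exactly. The discrepancy then cancels from the optimality inequality, and strict convexity forces the weights to converge. Apart from the strong law of large numbers and the Borel--Cantelli lemma, the probabilistic input consists of three textbook inequalities, recalled in Appendix \ref{app:main}.

The individual tools are not new. Comparison with importance weights (Lemma \ref{lem:balance}) is used in \cite{huang,martinet}. Clipping is combined with approximation, as in Lemma \ref{lem:closed}, in \cite{yu} and in the proof of Theorem 4 of \cite{martinet}. Passing from pointwise to uniform convergence through a finite cover is classical, as is the total boundedness behind Lemma \ref{lem:uniform}; see \cite{sharpnack} for a bracketing version with matching weights. Our correction of the density ratio is the linear calibration formula of survey sampling \cite{deville}. Deducing convergence from a strictly convex gap is familiar in entropy minimization \cite{borwein,csiszar}. What we add is the way these tools are combined, in particular the calibration to the moments of the optimizer itself.

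\paragraph{Setting.} We adopt the setting of \cite{martinet}. The triples $(T_i,X_i,Y_i)$ of treatment, covariates and outcome are i.i.d.\ with law $P$, and $Y=Y(T)$ for potential outcomes $Y(t)$. Write $Z=(T,X)$. The supports $\cZ\subset\R^{d_T}\times\R^{d_X}$ of $Z$ and $\mathcal{Y}\subset\R$ of $Y$ are compact. The law of the randomized experiment is $Q=P_T\otimes P_X\otimes P_{Y|T,X}$. Two assumptions are in force throughout.

\begin{assumption}[Ignorability]
For every $t$, the variables $Y(t)$ and $T$ are independent given $X$.
\end{assumption}

\begin{assumption}[Overlap]
The measure $Q_{T,X}=P_T\otimes P_X$ has a density $\phi$ with respect to $P_{T,X}$, and $\phi\le W_0$ for a constant $W_0$.
\end{assumption}

With $\tau(z)=\E[Y|Z=z]$, the dose-response function is identified in the usual way as $\mu(t)=\E[Y(t)]=\E[\tau(t,X)]=\E_Q[Y|T=t]$. Overlap also implies that $Q_{T,X}$ has support $\cZ$, because
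\begin{equation}\label{eq:support}
\cZ\subset\supp P_T\times\supp P_X=\supp Q_{T,X}\subset\cZ .
\end{equation}

\paragraph{Additional Notations.} We write $\nu\psi=\int\psi\,d\nu$, so that $Q\psi=P(\phi\psi)$. The empirical law of the sample is $P_n$, its weighted version is $\Pw=\sum_i w_i\delta_{(Z_i,Y_i)}$, and $\hat Q_{T,X}$ is the product of the empirical laws of $T$ and $X$. Function classes are nonempty, and the suprema and minimizers that appear are taken to be measurable.

\section{CBDM FRAMEWORK}

We recall the estimator of \cite{martinet}. Given a class $\cG$ of real functions of the treatment, the aim is to minimize the risk $\risk(g)=\E[(\mu(T)-g(T))^2]$ over $\cG$.

\smallskip
- \textbf{Step 1:} Compute weights $\bw$ from $Z_1,\dots,Z_n$, as in Definition \ref{def:weights}.

- \textbf{Step 2:} Let $\hat g_n$ minimize $\sum_i w_i(Y_i-g(T_i))^2$ over $g\in\cG$.

\paragraph{Integral Probability Metrics.} For a class $\cF$ of functions on $\cZ$, set $\ipm(\nu,\nu')=\sup_{f\in\cF}|\nu f-\nu'f|$. Two choices are allowed. The $1$-Lipschitz functions give the Wasserstein distance $\wass$. The unit ball of the reproducing kernel Hilbert space $\cH$ of a continuous kernel $\cK$ gives $\mmd$. The kernel is \emph{universal} if $\cH$ is dense in $C(\cZ)$.

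\begin{definition}[Approximable Functions]
A function is $(\gamma,\epsilon)$-approximable by a class if it is within uniform distance $\epsilon$ of a finite linear combination of members of the class whose coefficients have $\ell^1$ norm at most $\gamma$. It is approximable if for each $\epsilon>0$ this holds with some $\gamma$.
\end{definition}

\paragraph{IPM-Based CBDM Weights.} Fix $W>W_0$ and $\lambda\ge0$, and let $\rho$ be continuous and strictly convex on $[0,W]$.

\begin{definition}[CBDM Weights]\label{def:weights}
Call $\bw$ feasible if $\sum_iw_i=1$ and $0\le w_i\le W/n$ for all $i$. The CBDM weights minimize, over feasible vectors,
\[
\ipm^2(\Pw_{T,X},\hat Q_{T,X})+\lambda R_n(\bw),\qquad R_n(\bw)=n^{-2}\sum_{i=1}^n\rho(nw_i).
\]
\end{definition}

The minimizer is unique when $\lambda>0$. If $\lambda=0$ and there are several, we take the one with the smallest $R_n$. Ties are not discussed in \cite{martinet}, and Remark \ref{rem:ties} shows that some rule is needed.

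\section{THEORY}

We state first the convergence of the weights and then the consistency theorems. All proofs are given in the appendix.

\subsection{A Primal Approach}

Let $\rho^*(s)=\max_{a\in[0,W]}\{sa-\rho(a)\}$. By strict convexity and compactness, the maximizer is unique and continuous in $s$. Being a continuous choice of subgradient of $\rho^*$, it equals the derivative $(\rho^*)'(s)$. We use no other property of $\rho^*$.

\begin{definition}[Well-Specified Model]\label{def:well}
The implicit model is well-specified if $\ipm=\mmd$ with $\dim\cH<\infty$, and $\phi=(\rho^*)'\circ h$ for some $h$ in the space $V=\R+\cH$ of functions on $\cZ$.
\end{definition}

It is tempting to compare the CBDM weights directly with the normalized values $\phi(Z_i)$. The obstacle is that the squared discrepancy of the latter is typically of order $1/n$, which is also the order of the entire regularizer. We avoid estimating this discrepancy by using a competitor for which it cancels.

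\begin{proposition}\label{prop:weights}
If the implicit model is well-specified, then $n^{-1}\sum_{i=1}^n|nw_i-\phi(Z_i)|\to0$ almost surely.
\end{proposition}

\subsection{Consistency Results}

The class $\cG$ is \emph{$B$-bounded} if $|g-g'|\le B$ on the support of $T$ for all $g,g'\in\cG$. With independent uniform signs $\xi_i$, its Rademacher complexity is
\[
\rad=\frac2n\,\E_\xi\sup_{g\in\cG}\sum_{i=1}^n\xi_ig(T_i).
\]

\begin{theorem}\label{thm:main}
Let $\bw$ be the CBDM weights for $\ipm\in\{\wass,\mmd\}$. Suppose that $\cG$ is $B$-bounded and that $\rad\to0$ almost surely. Then
\[
\risk(\hat g_n)\xrightarrow[n\to\infty]{a.s.}\inf_{g\in\cG}\risk(g)
\]
under any one of the following conditions:
\begin{enumerate}[label=(\alph*)]
\item For some classes $\cF_0,\cG_0$ and some $\gamma$, the function $\tau$ is approximable by $\cF_0$, each member of $\cG$ is $(\gamma,0)$-approximable by $\cG_0$, and $2fg+g'g''\in\cF$ whenever $f\in\cF_0$ and $g,g',g''\in\cG_0\cup\{0\}$.
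\item The implicit model is well-specified.
\item The metric is $\wass$, or $\mmd$ with $\cK$ universal.
\end{enumerate}
\end{theorem}

Cases (a) and (b) contain Theorem 3 of \cite{martinet}. That theorem assumes in addition that $\rho$ is differentiable and, in case (b), that $\rho^*$ is strongly convex and smooth on bounded subintervals of $(\rho'(0^+),\rho'(W^-))$. Case (c), which allows an arbitrary measurable $\tau$, comes from the same proof. So does the next statement, whose case (c) is Theorem 4 of \cite{martinet}.

\begin{theorem}\label{thm:weak}
Under condition (b) or (c), almost surely $\Pw$ converges weakly to $Q$.
\end{theorem}

\begin{remark}[Ties at $\lambda=0$]\label{rem:ties}
Our proofs of (a) and (c) apply to any minimizer chosen from $Z_1,\dots,Z_n$. Case (b) is false if ties may be broken arbitrarily. Let $T$ and $X$ be independent fair bits, $Y(t)=X$, $\cK\equiv1$, $\rho(a)=a^2$, $W=3$, and let $\cG$ be the constants in $[0,1]$. The model is well-specified, since $\phi=1=(\rho^*)'(2)$, and every feasible vector has zero discrepancy. Uniform weights on $\{i:X_i=1\}$ are eventually feasible and give $\hat g_n=1$, whereas $\mu=1/2$.
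\end{remark}

\section{CONCLUSION}

The double consistency of CBDM follows from clipping, compactness and a comparison of two weight vectors with equal moments. The argument is qualitative. It does not recover the finite-sample bound of \cite{martinet}, nor the rate for the weights obtained there under curvature assumptions. As in \cite{martinet}, the implicit model is finite-dimensional; our proof uses this only to construct the competitor \eqref{eq:competitor}.

{\footnotesize
\begin{thebibliography}{99}
\bibitem{borwein} J.~M. Borwein and A.~S. Lewis. Strong rotundity and optimization. \emph{SIAM Journal on Optimization}, 4(1):146--158, 1994.
\bibitem{csiszar} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability}, 3(1):146--158, 1975.
\bibitem{deville} J.-C. Deville and C.-E. S\"arndal. Calibration estimators in survey sampling. \emph{Journal of the American Statistical Association}, 87(418):376--382, 1992.
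\bibitem{hirshberg} D.~A. Hirshberg and S.~Wager. Augmented minimax linear estimation. \emph{Annals of Statistics}, 49(6), 2021. arXiv:1712.00038.
\bibitem{huang} J.~Huang, A.~Smola, A.~Gretton, K.~Borgwardt, and B.~Sch\"olkopf. Correcting sample selection bias by unlabeled data. In \emph{Advances in Neural Information Processing Systems 19}, 2007.
\bibitem{huling} J.~D. Huling, N.~Greifer, and G.~Chen. Independence weights for causal inference with continuous treatments. arXiv:2107.07086, 2021.
\bibitem{martinet} G.~Martinet. A balancing weight framework for estimating the causal effect of general treatments. arXiv:2002.11276, 2020.
\bibitem{sengupta} S.~Sengupta and K.~Imai. Balancing covariates for continuous treatments by exploiting continuity. arXiv:2610.41186, 2026.
\bibitem{ssbd} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.
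\bibitem{sharpnack} J.~Sharpnack. On $L_2$-consistency of nearest neighbor matching. arXiv:1902.02408, 2019.
\bibitem{wang} Y.~Wang and J.~R. Zubizarreta. Minimal dispersion approximately balancing weights: asymptotic properties and practical considerations. \emph{Biometrika}, 107(1), 2020. arXiv:1705.00998.
\bibitem{yu} Y.~Yu and C.~Szepesv\'ari. Analysis of kernel mean matching under covariate shift. In \emph{International Conference on Machine Learning}, 2012. arXiv:1206.4650.
\bibitem{zhao} Q.~Zhao and D.~Percival. Entropy balancing is doubly robust. \emph{Journal of Causal Inference}, 5(1), 2017. arXiv:1501.03571.
\end{thebibliography}
}

\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\section{Proof Of Proposition \ref{prop:weights}}

From now on $\bw$ denotes the CBDM weights. Call a function $\psi\in L^1(P)$ \emph{balanced} if $\Pw\psi\to Q\psi$ almost surely. The balanced functions form a linear space containing the constants. The first lemma holds for both metrics and needs no model assumption.

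\begin{lemma}\label{lem:balance}
Every $f\in\cF$ is balanced.
\end{lemma}

\begin{proof}
Let $w_i^\circ=\phi(Z_i)/(nP_n\phi)$. Almost surely $P_n\phi\to1$, so $\bw^\circ$ is eventually feasible. The strong law, applied to a countable dense subset of $C(\cZ)$, shows that almost surely $\hat P^{\bw^\circ}_{T,X}\to Q_{T,X}$ weakly. Likewise the two empirical marginals converge weakly, and hence so does their product: $\hat Q_{T,X}\to Q_{T,X}$. By \eqref{eq:support}, all these measures are carried by $\cZ$.

Fix $z_0\in\cZ$. The family $\{f-f(z_0):f\in\cF\}$ is bounded and equicontinuous; in the kernel case this follows from $|f(z)-f(z')|^2\le\cK(z,z)-2\cK(z,z')+\cK(z',z')$. It is therefore totally bounded in $C(\cZ)$ by the Arzel\`a--Ascoli theorem, so weak convergence implies convergence in $\ipm$. Since $|R_n|\le\|\rho\|_\infty/n$, optimality gives, for large $n$,
\[
\ipm^2(\Pw_{T,X},\hat Q_{T,X})\le\ipm^2(\hat P^{\bw^\circ}_{T,X},\hat Q_{T,X})+2\lambda\|\rho\|_\infty/n\longrightarrow0 .
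\]
The triangle inequality now yields $\ipm(\Pw_{T,X},Q_{T,X})\to0$.
\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:weights}}

Let $\bb$ be a column vector of functions forming a basis of $V$. They are continuous, so $Q(\bb\bb^\top)$ is positive definite by \eqref{eq:support}. The strong law and Lemma \ref{lem:balance} give, almost surely,
\[
\Gamma_n:=P_n(\phi\,\bb\bb^\top)\to Q(\bb\bb^\top),\qquad \mathbf{e}_n:=\Pw\bb-P_n(\phi\,\bb)\to0 .
\]
For large $n$, define
\begin{equation}\label{eq:competitor}
v_i=\phi(Z_i)\bigl(1+\bb(Z_i)^\top\Gamma_n^{-1}\mathbf{e}_n\bigr).
\end{equation}
Then $\max_i|v_i-\phi(Z_i)|\to0$, and
\[
\frac1n\sum_iv_i\bb(Z_i)=P_n(\phi\,\bb)+\mathbf{e}_n=\Pw\bb .
\]
Thus $\mathbf{v}/n$ and $\bw$ assign the same integral to every function in $V$. The factor in parentheses in \eqref{eq:competitor} tends to $1$ uniformly in $i$. As $W_0<W$ and $1\in V$, the vector $\mathbf{v}/n$ is eventually feasible. As $\cF\subset V$, it has the same discrepancy as $\bw$. The choice of $\bw$ therefore implies
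\begin{equation}\label{eq:compare}
\sum_i\rho(nw_i)\le\sum_i\rho(v_i).
\end{equation}

By Definition \ref{def:well}, $\phi$ is continuous and $\phi(z)$ is the unique minimizer of $a\mapsto\rho(a)-h(z)a$ on $[0,W]$. Hence
\[
D(a,z)=\rho(a)-\rho(\phi(z))-h(z)\bigl(a-\phi(z)\bigr)
\]
is continuous and nonnegative on the compact set $[0,W]\times\cZ$, and vanishes exactly when $a=\phi(z)$. Since $h\in V$, we have $\sum_inw_ih(Z_i)=\sum_iv_ih(Z_i)$, and \eqref{eq:compare} becomes
\[
\frac1n\sum_iD(nw_i,Z_i)\le\frac1n\sum_iD(v_i,Z_i).
\]
The right side tends to $0$ by uniform continuity of $D$. Given $\epsilon>0$, the function $D$ is bounded away from zero on the compact set $\{|a-\phi(z)|\ge\epsilon\}$. Consequently $|a-\phi(z)|\le\epsilon+C_\epsilon D(a,z)$ everywhere, for some constant $C_\epsilon$. Averaging over the points $(nw_i,Z_i)$ gives $\limsup_n n^{-1}\sum_i|nw_i-\phi(Z_i)|\le\epsilon$. \qed

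\section{Proof Of Theorem \ref{thm:main}}\label{app:main}

For a class $\mathcal{D}$ of functions of $t$, put $r_n(\mathcal{D})=\E_\xi\sup_{d\in\mathcal{D}}n^{-1}\sum_i\xi_id(T_i)$. We use the following standard inequalities \cite[Lemmas 26.2, 26.9 and 26.4]{ssbd}, the first two for uniformly bounded $\mathcal{D}$.
\begin{itemize}
\item \emph{Symmetrization:} $\E\sup_{d\in\mathcal{D}}(P-P_n)d\le2\,\E\,r_n(\mathcal{D})$.
\item \emph{Contraction:} $r_n(\kappa\circ\mathcal{D})\le L\,r_n(\mathcal{D})$ if $\kappa:\R\to\R$ is $L$-Lipschitz.
\item \emph{McDiarmid:} if a function $F$ of $n$ independent variables changes by at most $c/n$ when one variable is changed, then $\mathbb{P}(|F-\E F|>\epsilon)\le2e^{-2n\epsilon^2/c^2}$.
\end{itemize}
We also record that $nw_i\le W$ and $\phi\le W$ give
\begin{equation}\label{eq:clip}
|\Pw\psi-Q\psi|\le W\bigl(P_n|\psi|+P|\psi|\bigr).
\end{equation}

\begin{lemma}\label{lem:closed}
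The space of balanced functions is closed in $L^1(P)$. It contains $\psi-\E[\psi|Z]$ for every $\psi\in L^1(P)$.
\end{lemma}

\begin{proof}
Let $\psi'$ be balanced. Applying \eqref{eq:clip} and the strong law to $\psi-\psi'$ gives $\limsup_n|\Pw\psi-Q\psi|\le2W\,P|\psi-\psi'|$ almost surely. This proves closedness.

Since conditional expectation is continuous on $L^1(P)$, we may now take $\psi$ bounded in the second claim. Given $Z_1,\dots,Z_n$, the weights are fixed and the $Y_i$ are independent. Changing one $Y_i$ changes $\Pw\psi$ by at most $2W\|\psi\|_\infty/n$. McDiarmid's inequality, applied conditionally, and the Borel--Cantelli lemma show that almost surely $\Pw(\psi-\E[\psi|Z])\to0=Q(\psi-\E[\psi|Z])$.
\end{proof}

The next lemma passes from single functions to the whole regression class. Write $\ell_g=g(T)^2-2Yg(T)$.

\begin{lemma}\label{lem:uniform}
Let $\cG\subset L^2(P)$ be $B$-bounded, with $\rad\to0$ almost surely. If each $\ell_g$ is balanced, then $\sup_{g\in\cG}|\Pw\ell_g-Q\ell_g|\to0$ almost surely.
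\end{lemma}

\begin{proof}
Let $\Delta_n=\sup_{g,g'\in\cG}|(P_n-P)(g-g')^2|$. We have $r_n(\cG-\cG)=\rad\in[0,B]$, so $\E\,\rad\to0$. Symmetrization and contraction, with $\kappa(s)=\pm\min(s^2,B^2)$, give $\E\Delta_n\le8B\,\E\,\rad\to0$. By McDiarmid's inequality with $c=B^2$ and the Borel--Cantelli lemma, $\Delta_n\to0$ almost surely.

Fix $\epsilon>0$. Choose $m$ and \emph{one} realization $t_1,\dots,t_m$ of the treatments for which $\Delta_m\le\epsilon^2/2$. The vectors $(g(t_i))_{i\le m}$ form a bounded subset of $\R^m$. So there is a finite, nonrandom set $\cG_\epsilon\subset\cG$ such that each $g\in\cG$ has a partner $g'\in\cG_\epsilon$ with $m^{-1}\sum_i(g-g')^2(t_i)\le\epsilon^2/2$. For such a pair,
\[
P(g-g')^2\le\epsilon^2,\qquad\text{and hence}\qquad P_n(g-g')^2\le\epsilon^2+\Delta_n
\]
for every $n$ and every sample.

Fix $g_0\in\cG$ and put $A=2(|g_0(T)|+B+|Y|)\in L^2(P)$, so that $|\ell_g-\ell_{g'}|\le A\,|g-g'|$. By \eqref{eq:clip} and the Cauchy--Schwarz inequality,
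\[
\sup_{g\in\cG}|\Pw\ell_g-Q\ell_g|\le\max_{g'\in\cG_\epsilon}|\Pw\ell_{g'}-Q\ell_{g'}|+W\sqrt{(\epsilon^2+\Delta_n)\,P_nA^2}+W\epsilon\sqrt{PA^2}.
\]
The right side tends almost surely to $2W\epsilon\sqrt{PA^2}$. Let $\epsilon\to0$ along a sequence.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:main}}

If one member of $\cG$ lies outside $L^2(P)$, then all do, by $B$-boundedness. Every risk is then infinite and there is nothing to prove. So assume $\cG\subset L^2(P)$. Since $\risk(g)=Q\ell_g+Q\mu^2$ and $\hat g_n$ minimizes $\Pw\ell_g$,
\[
0\le\risk(\hat g_n)-\inf_{g\in\cG}\risk(g)\le2\sup_{g\in\cG}|\Pw\ell_g-Q\ell_g| .
\]
By Lemma \ref{lem:uniform}, it remains to show that $\ell_g$ is balanced for each fixed $g\in\cG$.

\emph{Under (a).} Setting one term to zero in $2fg+g'g''$ shows that $\spn\cF$ contains every product of a member of $\cF_0\cup\cG_0$ with a member of $\cG_0$. Take $f_k\in\spn\cF_0$ converging uniformly to $\tau$. Since $g\in\spn\cG_0$, the functions $g^2-2f_kg$ lie in $\spn\cF$, and are balanced by Lemma \ref{lem:balance}. They converge in $L^1(P)$ to $g^2-2\tau g=\E[\ell_g|Z]$. By Lemma \ref{lem:closed}, this limit is balanced, and so is $\ell_g$.

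\emph{Under (b).} For bounded $\psi$, Proposition \ref{prop:weights} gives $\Pw\psi-P_n(\phi\psi)\to0$, and the strong law gives $P_n(\phi\psi)\to Q\psi$, almost surely. Bounded functions are thus balanced. By Lemma \ref{lem:closed}, so is every function in $L^1(P)$.

\emph{Under (c).} The span of $\cF$ is dense in $C(\cZ)$, hence in $L^1(P_{T,X})$. By Lemmas \ref{lem:balance} and \ref{lem:closed}, $\E[\psi|Z]$ is balanced for every $\psi\in L^1(P)$, and therefore so is $\psi$. \qed

\section{Proof Of Theorem \ref{thm:weak}}

The last two paragraphs make no use of $\cG$, and show that every integrable function is balanced under (b) or (c). Apply this to a countable dense subset of $C(\cZ\times\mathcal{Y})$. \qed

\end{document}
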